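# Matrix Infinitely Divisible Series: Lower Bounds for Complete Decoupling and Their Sharpness

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Gram matrix of a matrix infinitely divisible (i.d.) series with $K$ terms contains the dependent products $\xi_j\xi_k$. Zhang, Gao, Hsieh, Hang and Tao replace them by mutually independent copies, at the price of a factor of order $16^K$. We study the least possible factor $D_K$ for increasing convex functions of the spectral norm, over coefficient matrices of all dimensions. For every centered non-Gaussian i.d. law with a finite moment of order greater than four, we prove an explicit lower bound on $D_K$ and match it up to a constant depending only on the law. The order is $\sqrt K$ for Poisson and gamma laws and $K^{1/\sqrt2}$ for lognormal laws, whereas it is $K$ for the Gaussian law. For centered laws with power tails of index $\alpha>1$, it is $K^{1-1/\alpha}(\log K)^{-1/\alpha}$. For gamma laws of shape $\kappa\ge1$, we determine $D_K$ up to absolute constants, which describes the passage to the Gaussian limit.

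**Index Terms.** Random matrix, infinitely divisible distribution, decoupling, lower bound, convex order, compressed sensing.

## I. Introduction

Many random matrices in learning, optimization and signal processing have the form $\mathbf A=\sum_{k=1}^K\xi_k\mathbf A_k$, with fixed matrices $\mathbf A_k$ and independent weights $\xi_k$. Tropp gave tail bounds for Gaussian and Rademacher weights [2], and Zhang *et al.* treated i.d. weights [1].

In compressed sensing one must control the Gram matrix $\mathbf A^*\mathbf A$, whose terms are dependent. The approach of [1, Proposition V.1] is to compare

$$\mathbf G=\sum_{j<k}\xi_j\xi_k\mathbf H_{jk}\qquad\text{with}\qquad\mathbf S=\sum_{j<k}\zeta_{jk}\mathbf H_{jk}.\tag{1}$$

Here $\mathbf H_{jk}=\mathbf A_j^*\mathbf A_k+\mathbf A_k^*\mathbf A_j$, and the $\zeta_{jk}$ are mutually independent copies of $\zeta=\xi_1\xi_2$. Such a replacement is called *complete decoupling*. It makes inequalities for independent sums available, but in [1] it multiplies $\mathbf S$ by $4^{2K-3}$ or $4^{2K-1}$. We ask how far this factor can be reduced.

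Classical decoupling replaces $\xi_j\xi_k$ by $\xi_j\xi_k'$ at a constant price [3], but these products are still dependent. Complete decoupling with constants independent of $K$ is known in the opposite direction, for nonnegative summands [4], [5]. In our direction, the coloring argument of Hoeffding [6] and Janson [7] gives a factor of at most $K$, which is the best general bound we know of.

In Banach space theory, comparisons of this kind for the means of Gaussian or Rademacher sums define Pisier's property $(\alpha)$; see [8], [9], [10]. The rank-one example used below is a classical obstruction from that theory. There are also direct norm bounds for matrix chaoses [11]. These works do not determine the optimal factor as a function of $K$ and the law.

### A. Overview of the Main Results

Let $K\ge2$, and let the $\xi_k$ be independent copies of a centered, nondegenerate variable $\xi$. Define $D_K(\xi)$ as the least $D\ge0$ such that

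$$\mathbb E\Phi(\|\mathbf G\|)\le\mathbb E\Phi(D\|\mathbf S\|)\tag{2}$$

for all nondecreasing convex $\Phi:[0,\infty)\to[0,\infty)$ and all Hermitian $\mathbf H_{jk}$ of any common dimension $d$.

Our main result concerns non-Gaussian i.d. laws with a finite moment of order greater than four. We bound $D_K$ from below by two examples, a rank-one block and a star, and prove that no other choice of coefficients is worse by more than a constant. This gives a formula for $D_K$ in terms of the tails of $\xi$ and $\zeta$. Separate arguments cover power tails and gamma laws of growing shape. The table lists some consequences.

| Law of $\xi$, after centering | Order of $D_K$ |
|---|---|
| Gaussian | $K$ (exactly $K-1$ for even $K$) |
| I.d. with a nonzero, boundedly supported Lévy measure | $\sqrt K$ |
| Gamma of shape $\kappa\ge1$ | $\min\{K,\ \sqrt K+(\kappa K)^{1/3}\}$ |
| Lognormal | $K^{1/\sqrt2}$ |
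| Stable with $1<\alpha<2$; Student or Pareto with index $\alpha>1$ | $K^{1-1/\alpha}(\log K)^{-1/\alpha}$ |

The constants are absolute in the Gaussian and gamma rows and depend on the law in the others. Note that the exponent of $K$ is not monotone in the weight of the tail.

Section II contains two lemmas on tails, and Section III states the main results. Section IV returns to compressed sensing, and Section V concludes. Appendix A collects tools on the convex order, and Appendix B gives the proofs.

## II. Preliminaries on Infinitely Divisible Distributions

Unless stated otherwise, the positive constants $c,C$ and those implicit in $\asymp$ depend only on the law and on fixed exponents. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise. We write $x_1^*\ge x_2^*\ge\cdots$ for the ordered moduli of a vector $\mathbf x$, and $\mathbf x\otimes\mathbf y=\mathbf x\mathbf y^T$.

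### A. Tail Averages

For real $n\ge1$, put

$$m_n(U)=\int_0^\infty\min\{1,n\mathbb P(|U|>x)\}\,dx=\sup\{\mathbb E|U|h:\ 0\le h\le n,\ \mathbb Eh\le1\}.$$

This is a norm, and $m_n(U)\ge m_1(U)=\mathbb E|U|$. For integer $n$, it is within a factor two of the expected maximum of $n$ independent copies of $|U|$. The two formulas give, for independent $U,U'$ and independent copies $U_j$ of $U$,

$$m_{nn'}(UU')\ge m_n(U)m_{n'}(U'),\qquad\tfrac12m_{nK}(U)\le m_n\big(\max_{j\le K}|U_j|\big)\le m_{nK}(U).\tag{3}$$

The last inequality does not need independence.

Write $U\le_{ic}V$ if $\mathbb E\Phi(|U|)\le\mathbb E\Phi(|V|)$ for all nondecreasing convex $\Phi$. This relation is preserved by products of independent variables. It holds if and only if $m_n(U)\le m_n(V)$ for all $n\ge1$ [12, Section 4.A].

### B. Tails of Infinitely Divisible Distributions

A centered i.d. law is determined by its Gaussian variance $\sigma^2$ and its Lévy measure $\nu$, and it is non-Gaussian exactly when $\nu\ne0$. Its jumps in a set bounded away from zero form an independent compound Poisson summand. If $\mathbb E\xi^4<\infty$, then $\int(u^2+u^4)\nu(du)<\infty$ [13].

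**Definition 2.1.** For an unbounded variable $W$, let $F(x)=\mathbb P(|W|>x)$ and $N(x)=-\log F(x)$. We call $W$ *$\psi$-regular* if there are $L$ and $x_0$ such that

$$\frac{N(y)}{\psi(y)}\le L\,\frac{N(x)}{\psi(x)}\qquad(x_0\le x\le y).\tag{4}$$

It is classical that $N(x)=O(x\log x)$ for non-Gaussian i.d. laws [13, Section 26]. We need a version that compares any two scales.

**Lemma 2.1.** *If $\xi$ is centered, non-Gaussian and i.d., and $\mathbb E\xi^4<\infty$, then $\xi$ is $x\log x$-regular and $\zeta$ is $x$-regular.*

The next lemma separates a sample into a typical part and an excess. It is in the spirit of the Hoffmann-Jørgensen inequality [14, Chapter 6].

**Lemma 2.2.** *Let $W$ be $\psi$-regular, where $\psi(x)=x$ or $x\log x$. Suppose that $\mathbb E|W|^r<\infty$ and $1<q<r$. Let $\mathbf W$ consist of $K$ independent copies of $W$. Then $\mathbf W=\mathbf a+\mathbf b$, where $\mathbf b$ is the restriction of $\mathbf W$ to a set that is a permutation-equivariant function of the moduli, and the following hold with $B=\|\mathbf b\|_1$ and $M=\|\mathbf W\|_\infty$.*

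1. *$a_j^*\le C(K/j)^{1/q}$ for all $j$. Hence $\|\mathbf a\|_1\le CK$, and $\|\mathbf a\|_2\le C\sqrt K$ if $q>2$.*
2. *If $\psi(x)=x$, then $B\le_{ic}CM$.*
3. *If $\psi(x)=x\log x$, then $B\le_{ic}C(\log K)M$. Moreover, $B\le C(M+\sqrt K+Y^2/\sqrt K)$ for a variable $Y$ with $Y^2\le_{ic}CW_1W_2$.*

The proofs are in Appendices B-A and B-B.

## III. Complete Decoupling of Matrix Infinitely Divisible Series

### A. A Bound for Every Law

Let $\chi_K=K-1$ for even $K$, and $\chi_K=K$ for odd $K$. We first record the coloring bound and show that it essentially settles the trace-exponential inequality used in [1].

**Proposition 3.1.** *For every centered law, $D_K\le\chi_K$. Also, with $D=\chi_K$,*

$$\mathbb E\operatorname{tr}e^{\mathbf G}\le d\,\exp\lambda_{\max}\Big(\sum_{j<k}\log\mathbb Ee^{D\zeta\mathbf H_{jk}}\Big)\tag{5}$$

*whenever the expectations on the right are finite. For Gaussian and centered gamma laws, (5) fails for every $0\le D<K-1$, even with $d=1$. For the Gaussian law, $D_K\ge K-1$.*

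**Remark 3.1.** The statement in [1] also has the diagonal terms $\xi_k^2\mathbf A_k^*\mathbf A_k$ on the left. These must be treated separately. Indeed, for $K=2$ and $\mathbf A_k=\mathbf e_k\in\mathbb C^{2\times1}$, that statement would give $\mathbb Ee^{\xi_1^2+\xi_2^2}\le1$.

**Remark 3.2.** For a non-Gaussian i.d. law, $\mathbb E e^{t|\zeta|}=\infty$ for every $t>0$, because $\mathbb P(|\zeta|>z)\ge F(\sqrt z)^2$. Thus (5) cannot control both ends of the spectrum. This is our reason for studying (2).

### B. Lower Bounds

Define

$$\Lambda_K(\xi)=\sup_{n\ge1}\frac{K\,m_n(\xi)}{K+m_{nK}(\zeta)}.\tag{6}$$

**Theorem 3.1.** *If $\xi$ is centered, non-Gaussian and i.d., and $\mathbb E\xi^4<\infty$, then*

$$D_K(\xi)\ge c\big(\sqrt K+\Lambda_K(\xi)\big).$$

The term $\Lambda_K$ comes from the star of products $\xi_1\xi_k$. One large value of $\xi_1$ enlarges all of them together. An equally rare event for the independent copies contributes, up to constants, only one large term.

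**Remark 3.3.** The lower bound also applies to tail comparisons. Suppose that $\mathbb P(\|\mathbf G\|>t)\le L\,\mathbb P(D\|\mathbf S\|>t)$ for all $t$ and all coefficients, with $L\ge1$. Then $m_n(\|\mathbf G\|)\le LD\,m_n(\|\mathbf S\|)$ for all $n$, so $LD\ge D_K$.

### C. Sharpness

**Theorem 3.2.** *If $\xi$ is centered, non-Gaussian and i.d., and $\mathbb E|\xi|^r<\infty$ for some $r>4$, then*

$$D_K(\xi)\asymp\sqrt K+\Lambda_K(\xi).$$

**Corollary 3.1.** *Under the assumptions of Theorem 3.2:*

1. *$D_K\asymp\sqrt K$ if $\nu$ has bounded support, or if $\xi$ is a centered gamma or Laplace variable;*
2. *$D_K\asymp K^{1/\sqrt2}$ if $\xi$ is a centered lognormal variable;*
3. *in all cases, $D_K=O(K\log\log K/\log K)$ as $K\to\infty$.*

Thus, among i.d. laws with a moment of order greater than four, only the Gaussian law makes the coloring bound sharp in order. The lognormal law is a generalized gamma convolution [15], so it belongs to the class used for sensing matrices in [1].

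The next result allows infinite variance and does not require infinite divisibility.

**Theorem 3.3.** *If $\xi$ is centered and $\mathbb P(|\xi|>x)\asymp x^{-\alpha}$ for $x\ge1$, where $\alpha>1$, then*

$$D_K(\xi)\asymp K^{1-1/\alpha}(\log K)^{-1/\alpha}.$$

The constants in Theorem 3.2 must depend on the law, as the following result shows.

**Theorem 3.4.** *If $\xi$ is a centered gamma variable of shape $\kappa\ge1$, then, with absolute constants,*

$$D_K(\xi)\asymp\min\big\{K,\ \sqrt K+(\kappa K)^{1/3}\big\}.$$

The factor therefore stays of order $\sqrt K$ until $\kappa\asymp\sqrt K$, and reaches the Gaussian order only at $\kappa\asymp K^2$.

## IV. Applications in Compressed Sensing

Let $\|\mathbf H\|_{(s)}$ be the largest spectral norm of an $s\times s$ principal submatrix of $\mathbf H$. The restricted isometry constant of $\mathbf A=\sum_k\xi_k\mathbf A_k$ satisfies

$$\delta_s(\mathbf A)=\|\mathbf A^*\mathbf A-\mathbf I\|_{(s)}\le\Big\|\sum_k\xi_k^2\mathbf A_k^*\mathbf A_k-\mathbf I\Big\|_{(s)}+\|\mathbf G\|_{(s)}.$$

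The first term already involves an independent sum. The next corollary gives the exact price of turning the second into one.

**Corollary 4.1.** *Let $\xi$ be centered and $\mathbf H_{jk}=\mathbf A_j^*\mathbf A_k+\mathbf A_k^*\mathbf A_j$. For all $s$ and all $n\ge1$,*

$$m_n(\|\mathbf G\|_{(s)})\le D_K\,m_n(\|\mathbf S\|_{(s)}).\tag{7}$$

*In particular, $\|\mathbf G\|_{(s)}$ exceeds the right side with probability at most $1/n$. No smaller factor makes (7) valid for all $n$, $s$ and $\mathbf A_k$, even if $\mathbf A_k^*\mathbf A_k=\mathbf I/K$ for every $k$.*

Hence the Gram structure of the coefficients does not avoid any of the lower bounds in Section III.

## V. Conclusion

We have found the order of the complete decoupling factor for centered i.d. laws with a moment of order greater than four, and for centered laws with power tails of index greater than one. Other heavy-tailed i.d. laws remain open.

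Our lower bounds allow the matrix dimension to grow. The rank-one example has $d=K$, and the star has $d=2^{K-1}$. We have not determined the optimal factor under a constraint on $d$.

## Appendix A. Convex Order

Write $\mathbf X\le_{cx}\mathbf Y$ if $\mathbb E\phi(\mathbf X)\le\mathbb E\phi(\mathbf Y)$ for every convex $\phi$. The symbols $\varepsilon,\varepsilon_j$ denote independent uniform signs. We use the following standard consequences of Jensen's inequality [12], [14].

- $\mathbb E[\mathbf Y\mid\mathcal F]\le_{cx}\mathbf Y$. If $\mathbf Y$ is centered and $0\le t\le1$, then $t\mathbf Y\le_{cx}\mathbf Y$.
- If $\mathbf X_i\le_{cx}c_i\mathbf Y$ with $c_i\ge0$, then $\sum_i\mathbf X_i\le_{cx}(\sum_ic_i)\mathbf Y$, whatever the joint law of the $\mathbf X_i$.
- The order is preserved by concatenations and tensor products of independent vectors.
- *Contraction:* if $|x_j|\le|y_j|$ for all $j$, then $(\varepsilon_jx_j)\le_{cx}(\varepsilon_jy_j)$.
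- For symmetric real variables, $U\le_{ic}V$ implies $U\le_{cx}V$.
- *Symmetrization:* for independent centered $X_j$, we have $(X_j)\le_{cx}2(\varepsilon_jX_j)$. For even convex $\phi$, also $\mathbb E\phi((\varepsilon_jX_j))\le\mathbb E\phi(2(X_j))$.

A random vector is *invariant* if permutations and sign changes of its coordinates preserve its law. A random matrix is invariant if such operations on its rows and on its columns preserve its law. Let $\Theta$ be an independent, uniformly distributed signed basis vector, or signed matrix unit.

**Lemma A.1.** *If $\mathbf X$ is invariant, then $\|\mathbf X\|_\infty\Theta\le_{cx}\mathbf X\le_{cx}\|\mathbf X\|_1\Theta$. Consequently, for invariant $\mathbf X,\mathbf Y$ of the same size, $\|\mathbf X\|_1\le_{ic}\|\mathbf Y\|_\infty$ implies $\mathbf X\le_{cx}\mathbf Y$.*

*Proof.* Select an entry with probability proportional to its modulus, and let $\Theta$ record its position and sign. Then $\mathbb E[\|\mathbf X\|_1\Theta\mid\mathbf X]=\mathbf X$. By invariance, $\Theta$ is uniform and independent of $\|\mathbf X\|_1$. (If $\mathbf X=0$, choose $\Theta$ uniformly.)

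For the other inequality, select uniformly among the entries of largest modulus. Every other entry can be negated by a symmetry that fixes the selected one. Hence $\mathbb E[\mathbf X\mid\Theta,\|\mathbf X\|_\infty]=\|\mathbf X\|_\infty\Theta$, and the two conditioning variables are again independent.

The last claim follows because $t\mapsto\mathbb E\phi(t\Theta)$ is even and convex. ∎

Let $\mathbf g\in\mathbb R^K$ and $\boldsymbol\Gamma\in\mathbb R^{K\times K}$ have independent standard Gaussian entries.

**Lemma A.2.** *Let $\|\mathbf x\|_2\le c_1$, with $\mathbf x$ independent of $\mathbf g$. Then $\mathbf x\otimes\mathbf g\le_{cx}c_1\boldsymbol\Gamma$. If $\mathbf y$ is invariant, independent of $\mathbf x$, and $\|\mathbf y\|_\infty\le c_2$, then $\mathbf x\otimes\mathbf y\le_{cx}2c_1c_2\boldsymbol\Gamma$.*

*Proof.* For a fixed unit vector $\mathbf u$, the matrix $\mathbf u\otimes\mathbf g$ has the law of $\mathbb E[\boldsymbol\Gamma\mid\mathbf u^T\boldsymbol\Gamma]$. Conditioning on $\mathbf x$ proves the first claim. The second follows from $\mathbf y\le_{cx}c_2(\varepsilon_j)\le_{cx}2c_2\mathbf g$. ∎

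From now on, $\boldsymbol\xi,\boldsymbol\eta\in\mathbb R^K$ are independent vectors of independent copies of $\varepsilon\xi$. The matrix $\mathbf Z\in\mathbb R^{K\times K}$ consists of independent copies of $\varepsilon\zeta$. The added signs affect neither $m_n$ nor regularity.

**Lemma A.3.** *If $\boldsymbol\xi\otimes\boldsymbol\eta\le_{cx}D\mathbf Z$, then $D_K(\xi)\le16D$.*

*Proof.* The function $\phi(x)=\Phi(\|\sum x_{jk}\mathbf H_{jk}\|)$ is even and convex. A uniformly random subset of $\{1,\dots,K\}$ separates each pair with probability $1/2$. By Jensen's inequality, we may therefore keep only the pairs separated by some fixed subset, at the price of a factor 2.

The remaining array is an outer product of two independent vectors. Symmetrizing both costs a factor 4, applying the hypothesis to a submatrix costs $D$, and removing the signs costs 2. Jensen's inequality then restores the missing independent centered entries. ∎

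## Appendix B. Proofs of the Main Results

### A. Proof of Lemma 2.1

Let $\bar\nu(u)=\nu(\{|v|>u\})$ and $V=\int u^2\nu(du)$. Fix $u_0>0$ with $\bar\nu(u_0)>0$. Let $x_0\le x\le y$, where $x_0$ is sufficiently large.

*Step 1: the tail at $y$ bounds the Lévy measure.* Let $u_0\le u\le y$. One of the half-lines $(u,\infty)$ and $(-\infty,-u)$ has mass $\lambda\ge\bar\nu(u)/2$. Remove its jumps from $\xi$. The remainder has mean of modulus at most $V/u_0$ and variance at most $\mathbb E\xi^2$. It therefore lies in $[-y,y]$ with probability at least $1/2$.

By asking for exactly $l=\lceil2y/u\rceil\le3y/u$ of the removed jumps, we obtain

$$F(y)\ge\tfrac12e^{-\lambda}\frac{\lambda^l}{l!}\ge\Big(\frac{\bar\nu(u)}{y^2}\Big)^{3y/u}.$$

In particular, $\xi$ is unbounded. With $\theta=N(y)/(y\log y)$, this inequality reads $\bar\nu(u)\le y^{2-\theta u/3}$. Taking $u=u_0$ gives $\theta\le9/u_0$. Set $u_1=12/\theta\ge u_0$ and $h=\theta(\log x)/24$. Then

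$$\bar\nu(u)\le y^{-\theta u/6}\le e^{-4hu}\qquad(u_1\le u\le y).\tag{8}$$

*Step 2: the Lévy measure bounds the tail at $x$.* If $x\le u_1$, Chebyshev's inequality gives $N(x)\ge\log x\ge\theta x(\log x)/12$.

Suppose that $x>u_1$, and let $\xi'$ be $\xi$ without its jumps of modulus greater than $x$. Then $|\mathbb E\xi'|\le V/x\le x/4$. Integration by parts and (8) give $\int_{u_1<|u|\le x}e^{2h|u|}\nu(du)\le2$. Since $e^{hu_1}=\sqrt x$, splitting the integral at $u_1$ and using Cauchy–Schwarz yields

$$\begin{aligned}\log\mathbb Ee^{\pm h(\xi'-\mathbb E\xi')}&\le h^2\Big(\sigma^2+\int_{|u|\le x}u^2e^{h|u|}\nu(du)\Big)\\&\le h^2\Big(\sigma^2+V\sqrt x+\big(2{\textstyle\int}u^4\nu(du)\big)^{1/2}\Big)\le hx/4.\end{aligned}$$

The last step uses $h\le C\log x$. By Chernoff's bound and $hx\ge\frac12\log x$,

$$F(x)\le\bar\nu(x)+2e^{-hx/2}\le3e^{-hx/2}\le e^{-hx/4}.$$

This proves (4) for $\psi(x)=x\log x$, with $L=96$.

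Finally, $F(\sqrt z)^2\le\mathbb P(|\zeta|>z)\le2F(\sqrt z)$. Thus $-\log\mathbb P(|\zeta|>z)\asymp N(\sqrt z)$ for large $z$. Since $(\log z)/\sqrt z$ is eventually decreasing, $\zeta$ is $x$-regular. ∎

### B. Proof of Lemma 2.2

We may assume that $x_0\ge e$ and $N(x_0)>0$. Put $t_j=A(K/j)^{1/q}$, where $A>x_0$ is a large constant. Let $s$ be the largest index with $W_s^*>t_s$, and let $I=\{j:|W_j|>t_s\}$. By maximality, $|I|=s$. If there is no such index, take $s=0$ and $I=\emptyset$.

Let $\mathbf b$ be the restriction of $\mathbf W$ to $I$. Then $a_j^*=W_{s+j}^*\le t_j$ for $j\le K-s$, and the other $a_j^*$ vanish. This proves item 1.

Put $\omega_j=N(|W_j|-)$, so that $\mathbb P(\omega_j\ge v)\le e^{-v}$. With $\beta=1-q/r$, Markov's inequality gives

$$\mathbb E\big[e^{\beta\omega_1};|W_1|>t_l\big]\le\int_0^{F(t_l)}u^{-\beta}du=\frac rqF(t_l)^{q/r}\le CA^{-q}\frac lK.$$

Let $w=\frac\beta2\sum_{j\in I}\omega_j$. Summing over the possible sets $I$, we get, for large $A$,

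$$\mathbb Ee^{2w}\le1+\sum_{l=1}^K\binom Kl\Big(CA^{-q}\frac lK\Big)^l\le2.$$

Define $Y=\inf\{y\ge x_0:N(y)\ge w\}$. Then $N(Y)\ge w$, and $\mathbb P(Y>y)\le2F(y)^2$ for $y\ge x_0$. Hence $m_n(Y)\le x_0+2m_n(W)$ and $m_n(Y^2)\le x_0^2+2m_n(W_1W_2)$. It follows that

$$Y\le_{ic}CW,\qquad Y^2\le_{ic}CW_1W_2.\tag{9}$$

Assume that $I\ne\emptyset$, since otherwise $B=0$. Let $I_0=\{j\in I:|W_j|\le Y\}$ and $B_0=\sum_{j\in I_0}|W_j|$. Every $j\in I\setminus I_0$ has $\omega_j\ge w$, so there are at most $2/\beta$ such indices. Therefore

$$B\le B_0+CM,\qquad s\le B_0+C.\tag{10}$$

Apply (4) with $y=Y$ and $x\uparrow|W_j|$, and sum over $I_0$:

$$\sum_{j\in I_0}\psi(|W_j|)\le\frac{L\psi(Y)}{N(Y)}\sum_{j\in I}\omega_j\le C\psi(Y).\tag{11}$$

If $\psi(x)=x$, then (9)–(11) prove item 2.

Now let $\psi(x)=x\log x$. Then (11) gives $B_0\log t_s\le CY\log Y$, where $\log t_s\ge1$. If $Y\le K^2$, it follows that $B_0\le CY\log K$. If $Y>K^2$, the moduli below $\sqrt Y$ sum to at most $Y$, and the others in $I_0$ sum to at most $CY$ by (11). Together with (9) and (10), this gives $B\le_{ic}C(\log K)M$.

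For the last claim, there are two cases.

- If $Y\ge K^{3/5}$, then $B_0\le CY\log Y\le CY^2/\sqrt K$.
- If $Y<K^{3/5}$, then $s\le CY\log Y+C\le CK^{2/3}$, so $\log t_s\ge c\log K$. Hence $B_0\le CY\le C(\sqrt K+Y^2/\sqrt K)$.

In both cases, (10) completes the proof. ∎

### C. Proof of Proposition 3.1

The edges of the complete graph split into $\chi_K$ matchings. On each matching, the products $\xi_j\xi_k$ are independent. The array restricted to a matching is therefore dominated in convex order by the full array $(\zeta_{jk})$. Summing over matchings gives $(\xi_j\xi_k)\le_{cx}\chi_K(\zeta_{jk})$, so $D_K\le\chi_K$.

Inequality (5) follows from the convexity of $\operatorname{tr}\exp$ and the bound $\mathbb E\operatorname{tr}e^{\sum\mathbf X_i}\le\operatorname{tr}\exp\sum\log\mathbb Ee^{\mathbf X_i}$ for independent Hermitian $\mathbf X_i$ [2, Lemma 3.4].

For the standard Gaussian law, take the scalars $\mathbf H_{jk}=1/(K-1)$. The quadratic form $\mathbf G$ has top eigenvalue $1/2$, so $\mathbb Ee^{\mathbf G}=\infty$. On the other hand, $\mathbb Ee^{t|\zeta|}<\infty$ for $t<1$. Thus both (5) and (2), with $\Phi=\exp$, fail when $D<K-1$.

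For a centered gamma law of shape $\kappa$ and rate one, choose $\theta$ with $D\theta\kappa<1<(K-1)\theta\kappa$. Set $\mathbf H_{1k}=-\theta$, and let the other coefficients vanish. Since $-\zeta\le\kappa((\xi_1)_++(\xi_2)_+)$, the right side of (5) is finite. With positive probability, $-\theta\sum_{k\ge2}\xi_k\ge1$. Integrating over $\xi_1$ on this event shows that the left side is infinite. ∎

### D. Proof of Theorem 3.1

*The rank-one block.* Put $\mathbf H_{jk}=\mathbf e_j\otimes\mathbf e_k+\mathbf e_k\otimes\mathbf e_j$ for $j\le K/2<k$, and let the other coefficients vanish. Then $\|\mathbf G\|$ is the product of the Euclidean norms of the two halves of $(\xi_k)$. Hence $\mathbb E\|\mathbf G\|\ge cK(\mathbb E|\xi|)^2$.

Latała's theorem [16] implies that a matrix with at most $K$ rows and columns, and i.i.d. centered entries $\zeta$, has expected norm at most $C\sqrt K(\mathbb E\zeta^4)^{1/4}$. Therefore, with an absolute constant,

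$$D_K\ge c\sqrt K\,(\mathbb E|\xi|)^2/(\mathbb E\xi^4)^{1/2}.\tag{12}$$

*The star.* For $k\ge2$, let $\mathbf H_{1k}$ be the diagonal matrix, indexed by $(z_2,\dots,z_K)\in\{\pm1\}^{K-1}$, whose entry at $z$ is $z_k$. Let the other coefficients vanish. Then

$$\|\mathbf G\|=|\xi_1|\sum_{k\ge2}|\xi_k|,\qquad\|\mathbf S\|=\sum_{k\ge2}|\zeta_{1k}|.$$

By (3), $m_n(\|\mathbf G\|)\ge(K-1)\mathbb E|\xi|\,m_n(\xi)$. By Lemma 2.1, we may apply items 1 and 2 of Lemma 2.2 to $\zeta$. They give $m_n(\|\mathbf S\|)\le C(K+m_{nK}(\zeta))$. Hence

$$D_K\ge c\Lambda_K.\tag{13}$$

Note that (13) used only that $\zeta$ is $x$-regular and has a moment of order greater than one. ∎

### E. Proof of Theorem 3.2

Let $\Delta=\sqrt K+\Lambda_K$. By Theorem 3.1 and Lemma A.3, it suffices to prove

$$\boldsymbol\xi\otimes\boldsymbol\eta\le_{cx}C\Delta\mathbf Z.\tag{14}$$

Fix $4<q<r$. Use Lemmas 2.1 and 2.2 to write $\boldsymbol\xi=\mathbf a+\mathbf b$ and $\boldsymbol\eta=\mathbf a'+\mathbf b'$. All four parts are invariant, and primes always refer to $\boldsymbol\eta$. We have

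$$\boldsymbol\xi\otimes\boldsymbol\eta=\mathbf a\otimes\mathbf a'+\mathbf b\otimes\boldsymbol\eta+\mathbf a\otimes\mathbf b'.\tag{15}$$

By contraction, the last term is dominated by $\boldsymbol\xi\otimes\mathbf b'$, which has the law of $(\mathbf b\otimes\boldsymbol\eta)^T$. So only the first two terms need to be bounded.

*Step 1: the typical parts.* Split $\mathbf a=\sum_{i\ge0}\mathbf a^{(i)}$. Here $\mathbf a^{(0)}$ keeps the moduli in $[0,1]$, and $\mathbf a^{(i)}$ keeps those in $(2^{i-1},2^i]$. By item 1 of Lemma 2.2, $\mathbf a^{(i)}$ has at most $CK2^{-qi}$ nonzero entries. Thus $\|\mathbf a^{(i)}\|_2\le C\sqrt K\,2^{i-qi/2}$.

For $l\le i$, Lemma A.2 gives

$$\mathbf a^{(i)}\otimes\mathbf a'^{(l)}\le_{cx}C\sqrt K\,2^{i+l-qi/2}\,\boldsymbol\Gamma.$$

These coefficients are summable because $q>4$. The terms with $l>i$ are handled by transposition.

Since $N(x)\le Cx\log x$ for large $x$, a standard Gaussian variable satisfies $g\le_{ic}C\xi\le_{ic}C'\zeta$. Hence $\boldsymbol\Gamma\le_{cx}C\mathbf Z$, and $\mathbf a\otimes\mathbf a'\le_{cx}C\sqrt K\,\mathbf Z$.

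*Step 2: a moderate excess.* By Lemma A.1, $\mathbf b\otimes\boldsymbol\eta\le_{cx}B\Theta\otimes\boldsymbol\eta$. Let $C_0$ be the constant in the pointwise bound of item 3 of Lemma 2.2, and put $\tau=2C_0\Delta$. Split $B=\min\{B,\tau\}+(B-\tau)_+$.

Averaging out all but one row of $\mathbf Z$, and the modulus of one factor in each remaining entry, shows that $(\mathbb E|\xi|)\,\Theta\otimes\boldsymbol\eta\le_{cx}\mathbf Z$. Consequently,

$$\min\{B,\tau\}\,\Theta\otimes\boldsymbol\eta\le_{cx}C\Delta\mathbf Z.$$

*Step 3: a large excess.* The matrix $\mathbf X=(B-\tau)_+\Theta\otimes\boldsymbol\eta$ is invariant. Since $\|\boldsymbol\eta\|_1\le CK+B'$, item 3 of Lemma 2.2 gives

$$\|\mathbf X\|_1\le CK(M-\Delta)_++C\sqrt K\,Y^2+BB'.\tag{16}$$

By Lemma A.1 and (3), it remains to show that $m_n$ of each term on the right is at most $C\Delta\,m_{nK^2}(\zeta)$.

For the second term, this follows from $Y^2\le_{ic}C\zeta$.

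For the third term, independence gives $BB'\le_{ic}C(\log K)^2MM'$. The variable $MM'$ is a maximum of $K^2$ copies of $|\zeta|$, so $m_n(MM')\le m_{nK^2}(\zeta)$. Also $(\log K)^2\le C\Delta$.

For the first term, let $U$ be the maximum of $K$ independent copies of $|\zeta|$. By (6) and (3), for all $n$,

$$m_n(\xi)\le\Delta+\frac\Delta Km_{nK}(\zeta)\le m_n\Big(\Delta+\frac{2\Delta}KU\Big).$$

Composing with the increasing convex function $(\cdot-\Delta)_+$ gives $(|\xi|-\Delta)_+\le_{ic}2\Delta U/K$. Therefore

$$K\,m_n((M-\Delta)_+)\le K\,m_{nK}((|\xi|-\Delta)_+)\le2\Delta\,m_{nK^2}(\zeta).$$

This proves (14). ∎

### F. Proof of Corollary 3.1

For gamma and Laplace laws, $m_n(\xi)\asymp\log(en)$. If $\nu\ne0$ has bounded support, then $N(x)\asymp x\log x$ for large $x$ [13, Section 26], so $m_n(\xi)\asymp\log n/\log\log n$ for large $n$.

In each case, $m_n(\xi)\le Cm_{\sqrt n}(\xi)$. By (3), $m_{nK}(\zeta)\ge c\,m_n(\xi)^2$. Hence $\Lambda_K\le C\sqrt K$, which proves item 1.

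Let $\xi=e^{\sigma g}-\mathbb Ee^{\sigma g}$. The values of $m_n$ for $\xi$ and $e^{\sigma g}$ differ by a bounded amount and are bounded below. So each variable dominates a constant multiple of the other in $\le_{ic}$. The same then holds for $\zeta$ and $e^{\sqrt2\sigma g}$. With $\ell=\sigma\sqrt{2\log n}$, the standard Gaussian tail estimates give

$$m_n(\xi)\asymp e^\ell,\qquad m_{nK}(\zeta)\asymp\exp\sqrt{2\ell^2+4\sigma^2\log K}.$$

The ratio in (6) is therefore at most $CKe^\ell/(K+e^{\sqrt2\ell})\le CK^{1/\sqrt2}$. At $\ell=(\log K)/\sqrt2$, we have $m_{nK}(\zeta)\le Ce^{2\sigma^2}K$, so this order is attained. This proves item 2.

Finally, (3) gives $\Lambda_K\le K/m_K(\xi)$. The bound $N(x)\le Cx\log x$ gives $m_K(\xi)\ge c\log K/\log\log K$ for large $K$, which proves item 3. ∎

### G. Proof of Theorem 3.3

For $z\ge2$,

$$\mathbb P(|\zeta|>z)\asymp\mathbb E\min\{1,|\xi|^\alpha z^{-\alpha}\}\asymp z^{-\alpha}\log z.$$

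Thus $\xi$ and $\zeta$ are $x$-regular, with $m_n(\xi)\asymp n^{1/\alpha}$ and $m_n(\zeta)\asymp(n\log(en))^{1/\alpha}$.

Put $\Delta=K^{1-1/\alpha}(\log K)^{-1/\alpha}$. Taking $n=K^\alpha$ in (6) and using (13) gives $D_K\ge c\Delta$. For the upper bound, note that $\Delta\ge c$ and

$$K\,m_n(\xi)\le C\Delta\,m_{nK}(\zeta)\qquad(n\ge1).\tag{17}$$

Use the decomposition (15), now with $1<q<r<\alpha$ and $\psi(x)=x$. By item 2 of Lemma 2.2 and (17),

$$m_n(\|\mathbf b\otimes\boldsymbol\eta\|_1)\le m_n(CKB+BB')\le CKm_{nK}(\xi)+Cm_{nK^2}(\zeta)\le C\Delta\,m_{nK^2}(\zeta).$$

So $\mathbf b\otimes\boldsymbol\eta\le_{cx}C\Delta\mathbf Z$ by Lemma A.1. It remains to bound $\mathbf a\otimes\mathbf a'$.

*Step 1: comparison with a weighted permutation matrix.* By invariance, we may write $\mathbf a=\sum_ia_i^*\mathbf u_i$ and $\mathbf a'=\sum_ia_i'^*\mathbf v_i$. Here $(\mathbf u_i)$ and $(\mathbf v_i)$ are independent uniform signed permutations of the standard basis, independent of the ordered moduli. Condition on these moduli.

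Let $\delta_s=a_s^*-a_{s+1}^*$, with $a^*_{K+1}=0$, and define $\delta_t'$ similarly. Then

$$\mathbf a\otimes\mathbf a'=\sum_{s,t}\delta_s\delta_t'\Big(\sum_{i\le s}\mathbf u_i\Big)\otimes\Big(\sum_{l\le t}\mathbf v_l\Big).$$

The part with $s\le t$ equals

$$\sum_t\delta_t'\sum_\pi\sum_{i\le t}(a_i^*-a_{t+1}^*)\,\mathbf u_i\otimes\mathbf v_{\pi(i)},$$

where $\pi$ runs over the $t$ cyclic shifts of $\{1,\dots,t\}$. By contraction, each innermost sum is dominated by $\sum_ia_i^*\mathbf u_i\otimes\mathbf v_i$. The total weight is $\sum_tt\delta_t'=\|\mathbf a'\|_1\le CK$. The part with $s>t$ is treated in the same way, with the two vectors interchanged.

Since $a_i^*\le\xi_i^*$, and likewise for $\mathbf a'$, we conclude that

$$\mathbf a\otimes\mathbf a'\le_{cx}CK\,\mathbf P,\qquad\mathbf P=\sum_j\varepsilon_j\xi_j\,\mathbf e_j\otimes\mathbf e_{\rho(j)},$$

where $\rho$ is an independent uniform permutation.

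*Step 2: independent rows.* Let $\mathbf R=\sum_j\varepsilon_j\xi_j\,\mathbf e_j\otimes\mathbf e_{k_j}$, where the $k_j$ are independent and uniform on $\{1,\dots,K\}$. Let $J$ be the set of indices $j$ whose value $k_j$ occurs only once. Averaging over the signs outside $J$ deletes those rows.

Given $J$, the family $(k_j)_{j\in J}$ is a uniform injection. The resulting matrix therefore has the law of $\mathbf P$ restricted to an independent set of rows distributed as $J$. Since $\mathbb P(j\in J)=(1-1/K)^{K-1}\ge1/e$, averaging over $J$ gives $\mathbf P\le_{cx}e\mathbf R$.

The rows of $\mathbf R$ are independent and invariant. Applying Lemma A.1 and (17) to each row gives $K\mathbf R\le_{cx}C\Delta\mathbf Z$. Lemma A.3 completes the proof. ∎

### H. Proof of Theorem 3.4

All constants in this proof are absolute. Normalize $\xi$ to have unit variance. Let $\mathcal E$ be a standard Laplace variable, independent of the Gaussian variable $g$, and put $\ell=\log(en)$.

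The gamma tail satisfies [17, Section 2.4]

$$\mathbb P(|\xi|>\sqrt{2t}+t/\sqrt\kappa)\le2e^{-t}.\tag{18}$$

By Stirling's formula and $\log(1+u)\ge u-u^2/2$, the density of $\xi$ satisfies

$$f(t)=f(0)(1+t/\sqrt\kappa)^{\kappa-1}e^{-t\sqrt\kappa}\ge\frac{c\,e^{-t^2/2}}{1+t}\qquad(t\ge0).\tag{19}$$

Also, $\xi$ has an independent summand that is a centered exponential variable divided by $\sqrt\kappa$. These three facts give $m_n(\xi)\asymp\sqrt\ell+\ell/\sqrt\kappa$. Hence

$$\varepsilon\xi\le_{cx}C(g+\mathcal E/\sqrt\kappa),\qquad\mathcal E/\sqrt\kappa\le_{cx}C\varepsilon\xi,\qquad\boldsymbol\Gamma\le_{cx}C\mathbf Z.\tag{20}$$

By (3), we also have

$$m_n(\|\mathbf Z\|_\infty)\ge c\log^2(enK)/\kappa.\tag{21}$$

*Lower bound.* Since $\mathbb E\xi^4\le9$, inequality (12) gives $D_K\ge c\sqrt K$.

Next take the scalars $\mathbf H_{jk}=1$ for $j\le K/2<k$, and zero otherwise. Let $p=2\min\{K^2,(\kappa K)^{2/3}\}$. Then $\mathbf G$ is a product of two independent centered gamma variables, each with variance of order $K$. By (19), $\|\mathbf G\|_{L_p}\ge cKp$.

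By (18), $m_n(\zeta)\le m_n(\xi^2)\le C(\ell+\ell^2/\kappa)$. Thus $\varepsilon\zeta\le_{cx}C(\mathcal E+\mathcal E'|\mathcal E'|/\kappa)$, where $\mathcal E'$ is an independent copy of $\mathcal E$.

Let $W$ be $\mathcal E$ or $\mathcal E|\mathcal E|$; both are $x$-regular. Apply Lemma 2.2 with $q=3$ to $K^2$ copies of $W$, and Khintchine's inequality to the typical part. This gives

$$\Big\|\sum_{i\le K^2}W_i\Big\|_{L_p}\le CK\sqrt p+CK^{2/p}\|W\|_{L_p}.$$

Since $K^{2/p}\le C$, symmetrization yields

$$\|\mathbf S\|_{L_p}\le C(K\sqrt p+p+p^2/\kappa)\le CK\sqrt p.$$

Hence $D_K\ge c\sqrt p$, which completes the lower bound.

*Upper bound.* We already know that $D_K\le K$. Put $\Delta=4\sqrt K+(\kappa K)^{1/3}$, so that $\Delta^3\ge\kappa K$. By (20), transposition and Lemma A.3, it suffices to dominate each of

$$\boldsymbol{\mathcal E}\otimes\boldsymbol{\mathcal E}'/\kappa,\qquad\mathbf g\otimes\mathbf g',\qquad\mathbf g\otimes\boldsymbol{\mathcal E}'/\sqrt\kappa$$

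by $C\Delta\mathbf Z$. Here the four vectors are independent, with independent Laplace or Gaussian entries. The first matrix is covered by (20) and by (14) for the Laplace law, for which $\Lambda_K\le C\sqrt K$.

Let $v=(\max\{\|\mathbf g\|_2,\|\mathbf g'\|_2\}-2\sqrt K)_+$. Gaussian concentration gives $m_n(v^4)\le C\ell^2$. The part of $\mathbf g\otimes\mathbf g'$ on the event $\{\|\mathbf g\|_2\le\Delta\}$ is dominated by $\Delta\boldsymbol\Gamma$, by Lemma A.2. On the complementary event, the larger Euclidean norm lies in $(\Delta,2v]$, so

$$\|\mathbf g\otimes\mathbf g'\|_1\le16Kv^4/\Delta^2\le16\Delta v^4/\kappa.$$

Lemma A.1 and (21) show that this part is dominated by $C\Delta\mathbf Z$.

For the third matrix, write $\boldsymbol{\mathcal E}'=\mathbf a'+\mathbf b'$ by Lemma 2.2 with $q=3$ and $\psi(x)=x$. Then $m_n(B'^2)\le C\log^2(enK)$. The vector $\mathbf a'+\mathbf b'1_{\{B'\le\Delta\sqrt\kappa\}}$ has Euclidean norm at most $C\Delta\sqrt\kappa$, so Lemma A.2 covers its contribution.

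The remaining matrix is invariant and vanishes unless $B'>\Delta\sqrt\kappa$. On that event, its entrywise $\ell_1$ norm is at most

$$\frac{(2K+\sqrt K\,v)B'}{\sqrt\kappa}\le\frac\Delta\kappa\big(B'^2+vB'^{3/2}\big)\le\frac\Delta\kappa\big(2B'^2+v^4\big).$$

Here we used $\Delta^2\ge2K$ and $\Delta^3\ge K\sqrt\kappa$. Lemma A.1 and (21) finish the proof. ∎

### I. Proof of Corollary 4.1

The quantity $\|\mathbf H\|_{(s)}$ is the spectral norm of the direct sum of the $s\times s$ principal submatrices of $\mathbf H$. Thus (7) is a case of (2). The probability bound follows from $\mathbb P(|U|>m_n(U))\le1/n$.

Conversely, let $\mathbf H_{jk}$ be arbitrary Hermitian $d\times d$ matrices. Form the block matrix $\boldsymbol\Sigma$ with $\boldsymbol\Sigma_{kk}=\mathbf I/K$ and $\boldsymbol\Sigma_{jk}=\boldsymbol\Sigma_{kj}=t\mathbf H_{jk}/2$. It is positive definite for small $t>0$. Write $\boldsymbol\Sigma^{1/2}=[\mathbf A_1\cdots\mathbf A_K]$. Then

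$$\mathbf A_k^*\mathbf A_k=\mathbf I/K,\qquad\mathbf A_j^*\mathbf A_k+\mathbf A_k^*\mathbf A_j=t\mathbf H_{jk}.$$

Taking $s=d$ shows that any factor valid in (7) is valid in (2). ∎
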